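# SHARP: Online Learning to Rank with Optimal NDCG and MAP Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOLAR bounds of Wang, Wan, Zhang and Hoi control the cumulative NDCG or MAP loss of an online ranker by a coefficient times the pairwise squared hinge loss of any fixed linear model. For queries with at least $m$ relevant documents, their coefficient is $1/m$ for MAP and about $(\log_2 m)/m$ for NDCG. This paper determines the smallest coefficient that any online learner can achieve, exactly and for every $m$. It is asymptotic to $1/m^2$ for MAP and to $1/(m^2\ln m)$ for NDCG. We attain it with SHARP, a framework for SHuffled And Randomly Perturbed ranking. A first-order algorithm comes arbitrarily close to the optimal coefficient, with an additive term independent of the horizon, dimension and list length. A second-order algorithm attains it exactly, with a logarithmic additive term. We also determine the exact coefficients for deterministic learners, which are larger by factors of order $\log m$ and $\log^2 m$.

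## 1 Introduction

In online learning to rank, a learner orders the documents of a query, observes their relevance, and updates its model. Its lists are judged by information retrieval (IR) measures such as Normalized Discounted Cumulative Gain (NDCG) and Mean Average Precision (MAP), although the model is commonly trained on document pairs. Wang et al. [16] connected the two through bounds of the form

$$\text{cumulative IR loss}\ \le\ \gamma\cdot\big(\text{pairwise squared hinge loss of }u\big)+\text{additive term},\tag{1}$$

where $u$ is any linear model. On noisy data the loss of $u$ grows linearly with the number of queries, so the coefficient $\gamma$ determines the long-run guarantee.

The coefficients in [16] come from an inequality for a list sorted by score [4]. Even the best such inequality does not give the optimal $\gamma$. A sorted list may give its most valuable position to an irrelevant document, and a randomized learner can spread this risk across the leading positions. Doing so in the right proportions yields the last column of Table 1.

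**Table 1:** Coefficients for binary queries with at least $m$ relevant documents. Here $H_m$ is the harmonic number, $D(i)=1/\log_2(1+i)$, and $N_j=\sum_{i\le j}D(i)$.

| Measure | SOLAR [16] | Optimal, deterministic | Optimal, all learners |
|---|---|---|---|
| MAP | $\dfrac1m$ | $\dfrac{H_{m+1}-1}{m^2}$ | $\dfrac{m+1-H_{m+1}}{m^2(m+1)}\sim\dfrac1{m^2}$ |
| NDCG | $\dfrac1{N_m}\sim\dfrac{\log_2m}{m}$ | $\dfrac{1-D(m+1)}{mN_m}$ | $\dfrac{N_m-mD(m+1)}{m(m+1)N_m}\sim\dfrac1{m^2\ln m}$ |
| NDCG@$k$, $m\ge2k$ | not treated | $\dfrac1{mN_k}$ | $\dfrac1{m(m+1)}$ |

Our contributions are: (i) a randomized ranking rule with the optimal coefficient, which also handles graded relevance; (ii) first-order and second-order polynomial-time algorithms with cumulative IR bounds; (iii) exactly matching lower bounds on the coefficient; and (iv) the optimal query-dependent coefficients, exactly for deterministic learners and asymptotically for randomized ones.

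Section 2 discusses earlier work. Section 3 describes the algorithms and Section 4 analyzes them. Section 5 proves optimality, and Section 6 lists what remains open.

## 2 Related Work

We draw on two areas, learning to rank and online learning.

### 2.1 Learning to Rank

Chen et al. [4] bounded NDCG and MAP losses by pairwise surrogates, and [16] used their inequalities online. Chaudhuri and Tewari [3] gave two ranking perceptrons, based on a listwise surrogate and on the worst pair of each query. The second is optimal on separable data, independently of list length. When one irrelevant document ties with $m$ relevant ones, both surrogates charge the comparator $1$, as does the MAP bound of [16]. Our MAP bound charges less than $1/m$. Our first-order bound also recovers the worst-pair guarantee up to a constant factor.

Randomized rankings have several precedents. SoftRank [14] smooths IR measures by adding noise to scores. Ailon and Mohri [1] used randomization to save a factor of two in reducing ranking to classification. Work on fairness redistributes position discounts through random permutations [12] and describes the feasible redistributions by majorization [7]. We use these devices to minimize the coefficient in (1).

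### 2.2 Online Learning

Van der Hoeven [15] and Sakaue et al. [11] combined randomized prediction with convex surrogates to obtain additive terms independent of the horizon. Sakaue, Bao and Cao [10] extended this approach to label ranking under NDCG, using a convolutional Fenchel–Young loss. These results do not determine the coefficient for the pairwise loss in (1).

Our first-order update is online gradient descent [17] on a new surrogate. Log-determinant bounds are familiar from the second-order perceptron [2] and AROW [5]. Our second-order update is a soft version of the inscribed ellipsoid method [13], and Lemma B.2 adapts the volume argument of that method. Soft inscribed ellipsoids were used for classification in [9].

## 3 SHARP — Online Learning to Rank

### 3.1 Problem Formulation

In round $t=1,\dots,Q$, the learner receives documents with features $\phi_a\in\mathbb R^n$ and displays a ranking. It then observes nonnegative integer grades $l_a$, which are binary for MAP. The query and its grades may depend on earlier rounds, but not on the learner's current random choices.

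Let $P_t=\{(a,b):l_a>l_b\}$. For pairs in $P_t$, put

$$z_{ab}=\phi_a-\phi_b,\qquad \ell_{ab}(w)=(1-w^\top z_{ab})_+,\qquad S_t(w)=\sum_{(a,b)\in P_t}\ell_{ab}(w)^2 .$$

Let $R>0$ bound every $\|z_{ab}\|$.

The DCG of a list is the sum of $G(l)D(i)$ over its positions $i$, where $l$ is the grade at position $i$ and $G(l)=2^l-1$. NDCG divides this by its largest possible value, IDCG. For NDCG@$k$ we set $D(i)=0$ for $i>k$. If the relevant documents occupy positions $p_1<\dots<p_r$, the average precision is $\frac1r\sum_i i/p_i$.

Fix one of these measures. Let $\Lambda_t\in[0,1]$ be one minus its value on the displayed list, and let $\bar\Lambda_t$ be the expectation over the randomness of round $t$. The online cumulative measure is

$$\mathrm{IR}=1-\frac1Q\sum_{t=1}^Q\bar\Lambda_t .$$

For a fixed sequence of queries, this is the expected cumulative NDCG or MAP.

We assume that the highest grade of each query is positive, and call the number of documents with that grade the *depth* of the query. Every query has depth at least $m$. The choice $m=1$ is always valid, and Remark 1 removes the need to know $m$. For NDCG@$k$ we assume $k\le m$.

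The following notation treats the measures together.

| | $\delta_i$ | $N_r$ | $\nu_t$ |
|---|---|---|---|
| NDCG, NDCG@$k$ | $D(i)-D(i+1)$ | $\sum_{i\le r}D(i)$ | $G(\max_a l_a)/\mathrm{IDCG}$ |
| MAP | $1/(i+1)$ | $r$ | $1/(\text{number of relevant documents})$ |

In all cases $\nu_t\le1/N_m$, and $\delta_i\le\delta_m$ for $i\ge m$. For NDCG and MAP, $\nu_t$ is at most the constant $\gamma_{NDCG}$ or $\gamma_{MAP}$ of [16]. Put $e_i=\delta_i+\dots+\delta_m$ for $i\le m$ and $e_{m+1}=0$, and define

$$\alpha_m=\max_{1\le j\le m}\frac{e_{m+1-j}}{j},\qquad \beta_m=\max_{1\le j\le m}\frac{e_{m+1-j}+\dots+e_m}{j(j+1)}.\tag{2}$$

Taking $j=1$ shows that $\delta_m\le\alpha_m$ and $\delta_m\le2\beta_m$.

**Proposition 1.** *There is an efficiently samplable random permutation $\pi$ of $\{1,\dots,m\}$ such that $e'_i=\mathbb E\,e_{\pi(i)}$, with $e'_{m+1}=0$, satisfies $0\le e'_i-e'_{i+1}\le2\beta_m$ for all $i\le m$.*

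*Proof.* Put $e'_i=\min\{h,\,2\beta_m(m+1-i)\}$, with $h\ge0$ chosen so that $\sum_ie'_i=\sum_ie_i$. This is possible by the case $j=m$ of (2). The required inequalities hold for this vector.

Let $T_j$ and $T'_j$ be the sums of the last $j$ entries of $(e_1,\dots,e_m)$ and $(e'_1,\dots,e'_m)$. Let $j_0$ be the largest $j\in\{0,\dots,m\}$ with $2\beta_mj\le h$. For $j\le j_0$ we have $T'_j=\beta_mj(j+1)\ge T_j$. On $j_0\le j\le m$, the sequence $T'$ is affine, $T$ is convex, and $T'\ge T$ at both ends. Thus $T'\ge T$ throughout, which means that $e$ majorizes $e'$.

By the constructive lemma of Hardy, Littlewood and Pólya [8, Lemma 2.B.1], a vector majorized by $e$ is obtained from $e$ by at most $m-1$ linear maps, each a convex combination of the identity and a transposition. Apply these transpositions independently with the corresponding probabilities. ∎

Given a model $w$, the **SHARP rule** has two steps:

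1. Sort the documents by decreasing $w^\top\phi_a+\xi_a$, where the $\xi_a$ are independent and uniform on $[0,1]$.
2. Draw $\pi$ independently, and move the document in position $i\le m$ to position $\pi(i)$.

The updates below use a weight $c_t>0$, chosen after the grades are seen. Unless stated otherwise, $c_t=\beta_m\nu_t$.

### 3.2 First-order SHARP Algorithm

The gradient of $c_tS_t$ can grow with the list length. We therefore use a surrogate in which all pairs share a slack variable:

$$f_t(w)=\min_{\theta\ge0}\Big\{c_t\sum_{P_t}(\ell_{ab}(w)-\theta)_+^2+2\theta\Big\}\ \le\ \min\Big\{c_tS_t(w),\ 2\max_{P_t}\ell_{ab}(w)\Big\}.\tag{3}$$

Fix $\varepsilon>0$. Let $\theta_t$ be the least $\theta\ge0$ with $c_t\sum_{P_t}(\ell_{ab}(w_t)-\theta)_+\le1$, which can be found by sorting. SHARP-I sets

$$\mu_{ab}=2c_t(\ell_{ab}(w_t)-\theta_t)_+,\qquad w_{t+1}=w_t+\frac{\varepsilon}{R^2}\sum_{P_t}\mu_{ab}z_{ab}.\tag{4}$$

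```
w_1 = 0
for t = 1, ..., Q:
    receive the documents of query t
    display the list given by the SHARP rule for w_t
    observe the grades and compute c_t
    obtain w_{t+1} from (4) (SHARP-I) or (6) (SHARP-II)
```
**Figure 1:** The SHARP framework.

### 3.3 Second-order SHARP Algorithm

SHARP-II summarizes query $t$ by

$$y_t=\min\Big\{1,\sqrt{c_tS_t(w_t)}\Big\},\qquad x_t=\frac{c_t\sum_{P_t}\ell_{ab}(w_t)z_{ab}}{\sqrt{c_tS_t(w_t)}},\tag{5}$$

with $x_t=0$ if $S_t(w_t)=0$. Fix $\lambda>0$, let $\zeta$ be uniform on $[-1,1]$, and write $\|x\|_\Sigma^2=x^\top\Sigma x$. For $\Sigma\succ0$, define

$$F_t(w,\Sigma)=\lambda\Big(\|w\|^2+\frac{\operatorname{tr}\Sigma}3\Big)-25\ln\det\Sigma+\sum_{s<t}\mathbb E\big(y_s-x_s^\top(w-w_s)-\|x_s\|_\Sigma\,\zeta\big)_+^2.\tag{6}$$

The algorithm takes any $(w_t,\Sigma_t)$ whose value is within $1/(t(t+1))$ of $F_t^*=\inf F_t$.

For a convex $\psi:\mathbb R\to\mathbb R$, write $\bar\psi(a,\sigma)=\mathbb E\,\psi(a+\sigma\zeta)$. This function is jointly convex and even in $\sigma$, so it is nondecreasing in $\sigma\ge0$.

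**Proposition 2.** *The function $F_t(w,A^2)$ is convex in $(w,A)$ for $A\succ0$. The update takes polynomially many arithmetic operations, including roots and logarithms.*

*Proof.* Convexity follows from the properties of $\bar\psi$ and the convexity of $\|Ax\|$, $\operatorname{tr}A^2$ and $-\ln\det A$. Each expectation integrates a piecewise quadratic function, so it has a closed form.

Since $F_t\ge F_1$, a minimizer exists and satisfies $\lambda\|w\|^2\le F_t(0,I)-F_1^*$. The derivative of $a_+^2$ is nondecreasing and $2$-Lipschitz, so stationarity in $\Sigma$ gives $75\Sigma^{-1}=\lambda I+\sum_{s<t}\omega_sx_sx_s^\top$ with $\omega_s\in[0,1]$. The minimizer thus lies in an explicit bounded region on which the objective is Lipschitz, and the ellipsoid method [6] applies. ∎

## 4 Theoretical Analysis

We first relate the IR loss of a displayed list to the pairwise loss of its model.

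**Lemma 4.1.** *Consider a query of depth at least $m$ and any model $w$.*

*(a) For every $\theta\ge0$, the SHARP rule satisfies*
$$\bar\Lambda_t\le\beta_m\nu_t\sum_{P_t}(\ell_{ab}(w)-\theta)_+^2+2\theta .$$

*(b) Sorting by $w^\top\phi_a$, with arbitrary tie-breaking, satisfies $\Lambda_t\le\alpha_m\nu_tS_t(w)$.*

*Proof.* Suppose first that the grades are binary, with $r\ge m$ relevant documents. Then $\nu_t=1/N_r$.

Put $D_p=D(p)$ for NDCG and NDCG@$k$, and $D_p=(H_r+1-H_p)_+$ for MAP. This sequence is nonnegative and nonincreasing. It satisfies $D_p-D_{p+1}\le\delta_p$, with equality for $p\le r$. Also $\sum_{p\le r}D_p\le2N_r$, because for MAP the sum equals $2r-H_r$. A list with relevant positions $p_1<\dots<p_r$ has

$$\Lambda_t\le\frac1{N_r}\sum_{i=1}^r(D_i-D_{p_i}).\tag{7}$$

For NDCG this is an identity. For MAP it follows from $1-i/p_i\le\min\{1,H_{p_i}-H_i\}\le D_i-D_{p_i}$.

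(a) We may assume $\theta\le1$. Put $d_p=\mathbb E\,D_{\pi(p)}=D_{m+1}+e'_p$ for $p\le m$, and $d_p=D_p$ for $p>m$. Then $d$ is nonnegative and nonincreasing, and its successive drops are at most $2\beta_m$. Since $r\ge m$, we also have $\sum_{p\le r}d_p=\sum_{p\le r}D_p$. Let $p_1<\dots<p_r$ now denote the relevant positions before the shuffle. Averaging (7) over $\pi$ gives

$$\mathbb E_\pi\Lambda_t\le\frac1{N_r}\sum_{i=1}^r(d_i-d_{p_i}).$$

Let $J$ count the relevant documents with $\xi_a<\theta$, so that $\mathbb EJ=\theta r$. The last $J$ terms of the sum total at most $\sum_{r-J<i\le r}d_i\le2N_rJ/r$. The other terms total at most $2\beta_m\sum_{i\le r-J}(p_i-i)$.

The number $p_i-i$ counts the irrelevant documents ahead of the $i$-th relevant one, and it is nondecreasing in $i$. Hence $\sum_{i\le r-J}(p_i-i)$ is at most the number of inverted pairs $(a,b)$ with $\xi_a\ge\theta$. For such a pair, $\xi_a-\theta$ and $1-\xi_b$ are nonnegative and sum to at most $1-w^\top z_{ab}-\theta$. This event has probability at most $\frac12(\ell_{ab}(w)-\theta)_+^2$, the area of the corresponding triangle. Taking expectations proves (a).

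(b) For $i\le r<p$ we have $D_i-D_p\le\alpha_m(p-i)$. Indeed, $e_i\le\alpha_m(m+1-i)$ for $i\le m$, and all later drops are at most $\delta_m\le\alpha_m$. Match the irrelevant positions $i\le r$ with the relevant positions $p>r$. The differences $p-i$ sum to $\sum_i(p_i-i)$, the number of inverted pairs. Each inverted pair has $\ell_{ab}(w)\ge1$, so (7) proves (b).

Finally, consider graded labels. For $1\le g\le\max_al_a$, call a document relevant at level $g$ if its grade is at least $g$. There are $r_g\ge m$ such documents. The NDCG loss is the convex combination of the binary losses of the levels, with weights

$$\omega_g=\frac{(G(g)-G(g-1))N_{r_g}}{\mathrm{IDCG}}.$$

The pairs of every level belong to $P_t$, and $\sum_g\omega_g/N_{r_g}=\nu_t$. Averaging the binary bounds completes the proof. ∎

It remains to bound the cumulative surrogate losses.

**Theorem 1.** *For any positive weights $c_t$ and every $u$, SHARP-I satisfies*
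$$\sum_{t=1}^Qf_t(w_t)\le(1+\varepsilon)^2\Big(\sum_{t=1}^Qf_t(u)+\frac{R^2\|u\|^2}{2\varepsilon}\Big).$$

Appendix A contains the proof. Lemma 4.1(a) says that $\bar\Lambda_t\le f_t(w_t)$, so (3) gives our first IR bound.

**Theorem 2.** *On queries of depth at least $m$, SHARP-I satisfies, for every $u$,*
$$\mathrm{IR}\ge1-\frac{(1+\varepsilon)^2}{Q}\Big(\beta_m\sum_{t=1}^Q\nu_tS_t(u)+\frac{R^2\|u\|^2}{2\varepsilon}\Big).$$

The second-order algorithm removes the factor $(1+\varepsilon)^2$. Let

$$X=\sum_{t=1}^Qc_t\sum_{(a,b)\in P_t:\ \ell_{ab}(w_t)>0}z_{ab}z_{ab}^\top .$$

**Theorem 3.** *For any positive weights $c_t$ and every $u$, SHARP-II satisfies*
$$\sum_{t=1}^Q\min\{1,c_tS_t(w_t)\}\le\sum_{t=1}^Qc_tS_t(u)+\lambda\|u\|^2+25\ln\det(I+X/\lambda)+1 .$$

Appendix B contains the proof. Combining it with $\bar\Lambda_t\le1$ and Lemma 4.1(a) at $\theta=0$ gives the second IR bound.

**Theorem 4.** *On queries of depth at least $m$, SHARP-II satisfies, for every $u$,*
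$$\mathrm{IR}\ge1-\frac1Q\Big(\beta_m\sum_{t=1}^Q\nu_tS_t(u)+\lambda\|u\|^2+25\ln\det(I+X/\lambda)+1\Big).$$

The log-determinant is at most $n\ln\big(1+R^2\sum_tc_t|P_t|/(n\lambda)\big)$.

Both theorems multiply the coefficient of [16] by at most $\beta_m$. For MAP and NDCG this factor is at most $\delta_1/2\le1/4$ for every $m$. As Section 5.1 shows, it has order $1/m$ for MAP and $1/(m\log^2m)$ for NDCG.

**Remark 1 (unknown depth).** In round $t$, use the smallest depth $m_t$ seen earlier. Skip the update on the first query and on any query of depth below $m_t$, and charge each such query a loss of $1$. Their number is at most the depth of the first query. On all other queries,

$$c_t\le\beta_{m_t}/N_{m_t}\le\beta_m/N_m .$$

The last inequality follows from Theorem 5 below, since raising the depth restricts the class of queries. Thus the coefficient $\beta_m/N_m$ requires no advance knowledge of $m$.

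## 5 Optimality and Comparisons

### 5.1 The Optimal Coefficient

Call $\gamma$ *attainable* if some learner guarantees

$$\mathbb E\sum_t\Lambda_t\le\gamma\sum_tS_t(u)+o(Q)$$

for every $u$ and every fixed sequence of queries of depth at least $m$. The $o(Q)$ term may depend on $u$, $n$, $R$ and the maximum list length. The learner may use any rankings and unlimited computation.

**Theorem 5.** *A coefficient $\gamma$ is attainable if and only if $\gamma\ge\beta_m/N_m$. It is attainable by a deterministic learner if and only if $\gamma\ge\alpha_m/N_m$.*

*Proof.* Sufficiency follows from Theorem 4 and $\nu_t\le1/N_m$. For a deterministic learner, use the SHARP-II update with $c_t=\alpha_m\nu_t$, sort by score, and apply Theorem 3 and Lemma 4.1(b).

For necessity, take $n=1$ and $u=1$, and fix $j\in\{1,\dots,m\}$. Each query has $m-j$ relevant documents with feature $1$. It also has $j+1$ documents with feature $0$, exactly one of which is irrelevant. Then $S_t(u)=j$. If the irrelevant document is displayed in position $p$, the loss is exactly $e_p/N_m$.

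Choose the irrelevant document uniformly and independently in each round. The candidates occupy $j+1$ distinct positions, so every learner has expected loss at least

$$\frac{e_{m+1-j}+\dots+e_{m+1}}{(j+1)N_m}$$

per query. Against a deterministic learner, choose instead its highest-ranked candidate. This gives loss at least $e_{m+1-j}/N_m$. In both cases, divide by $j$, let $Q\to\infty$, and maximize over $j$. ∎

We now derive Table 1. For MAP and NDCG, $\delta_i$ is nonincreasing. Hence $e_{m+1-j}/j$ is nondecreasing in $j$, and so is $\sum_{h\le j}e_{m+1-h}\big/\sum_{h\le j}2h$. Both maxima in (2) therefore occur at $j=m$:

$$\alpha_m=\frac1m\sum_{i\le m}\delta_i,\qquad\beta_m=\frac1{m(m+1)}\sum_{i\le m}i\,\delta_i .$$

The last sum is $m+1-H_{m+1}$ for MAP and $N_m-mD(m+1)$ for NDCG. The NDCG asymptotics follow from $i\delta_i\sim\ln2/\ln^2i$ and $N_m\sim m/\log_2m$.

For NDCG@$k$ with $m\ge2k$, only $j=m-a$ with $0\le a<k$ contributes to (2). For these $a$,

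$$D(a+1)\le1-\frac am,\qquad\frac{N_k-N_a}{N_k}\le1-\frac ak\le\Big(1-\frac am\Big)\Big(1-\frac a{m+1}\Big).$$

The maxima again occur at $j=m$, giving $\alpha_m=1/m$ and $\beta_m=N_k/(m(m+1))$.

### 5.2 Query-dependent Coefficients

When depths vary widely, each query should have its own coefficient. Consider MAP or untruncated NDCG on binary queries with arbitrary numbers $r_t\ge1$ of relevant documents. Call a sequence $(\gamma_r)$ attainable if the preceding definition holds with $\sum_t\gamma_{r_t}S_t(u)$ on the right. Put $\kappa_r=\alpha_r/N_r$, which has order $\log(r+1)/r^2$.

**Theorem 6.** *A deterministic learner can attain $(\gamma_r)$ if and only if $\gamma_r\ge\kappa_r$ for all $r$. Every attainable sequence satisfies $\gamma_r\ge\kappa_r/4$ for all $r$. With $m=1$ and suitable weights, SHARP-II attains a sequence with $\gamma_r\le\kappa_r/2$ for all $r$ and $\gamma_r/\kappa_r\to1/4$.*

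Appendix C contains the proof. With no assumption on depth, the coefficient of [16] therefore improves by a factor of order $r/\log r$ for MAP and $r$ for NDCG.

### 5.3 The Additive Term

The bounds printed in [16] also multiply $\|u\|^2$ by the small constant $\gamma_{MAP}$ or $\gamma_{NDCG}$. Their derivation applies an inequality for one fixed model to a model that changes within the query. For displayed lists, that extra factor cannot hold in general.

To see this for MAP, take $Q=n$. Query $t$ has $m$ documents at the $t$-th unit vector and $m$ at the origin, and a fair coin decides which group is relevant. Some $u\in\{\pm1\}^n$ has zero pairwise loss, and $R=1$.

For any list, one of the two labelings puts at least $m/2$ irrelevant documents in the first $m$ positions. At least $m/2$ relevant documents then have $1-i/p_i\ge1/3$. Every learner therefore has expected total loss at least $R^2\|u\|^2/12$, whatever $m$ is. Theorem 2 with $\varepsilon=1$ gives $2R^2\|u\|^2$, which is optimal up to a constant factor.

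## 6 Conclusions and Future Work

We have determined the best coefficient with which pairwise squared hinge loss can bound cumulative NDCG and MAP loss, and have attained it in polynomial time. The results are theoretical, and we report no experiments. Open problems include (i) the exact coefficient for NDCG@$k$ when $k>m$; (ii) the exact set of randomized sequences $(\gamma_r)$ in Theorem 6; and (iii) obtaining Theorem 4 with a closed-form update, since SHARP-II solves a convex program over all past queries.

## Appendix A: Proof of Theorem 1

For $\mu\ge0$ with $\sum\mu_{ab}\le2$, define

$$W_t(\mu,w)=\sum_{P_t}\Big(\mu_{ab}(1-w^\top z_{ab})-\frac{\mu_{ab}^2}{4c_t}\Big).$$

For every $\theta\ge0$, each summand is at most $\mu_{ab}\theta+c_t(\ell_{ab}(w)-\theta)_+^2$. Thus $W_t(\mu,w)\le f_t(w)$.

Let $\mu^t$ be the multipliers in (4). They sum to at most $2$, with equality if $\theta_t>0$. Substitution gives

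$$W_t(\mu^t,w_t)=c_t\sum_{P_t}(\ell_{ab}(w_t)-\theta_t)_+^2+2\theta_t\ge f_t(w_t).$$

Put $g_t=\sum\mu^t_{ab}z_{ab}$ and $\eta=\varepsilon/R^2$. Then $\|g_t\|^2\le2R^2\sum\mu^t_{ab}$. For any $v$, telescoping $\|w_t-v\|^2$ gives

$$\sum_tg_t^\top(v-w_t)\le\frac{\|v\|^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2\le\frac{\|v\|^2}{2\eta}+\varepsilon\sum_t\sum_{P_t}\mu^t_{ab}.$$

Take $v=(1+\varepsilon)u$. The last two displays yield

$$\begin{aligned}\sum_tf_t(w_t)&\le\frac{\|v\|^2}{2\eta}+\sum_t\sum_{P_t}\Big((1+\varepsilon)\mu^t_{ab}(1-u^\top z_{ab})-\frac{(\mu^t_{ab})^2}{4c_t}\Big)\\&=(1+\varepsilon)^2\Big(\frac{R^2\|u\|^2}{2\varepsilon}+\sum_tW_t\Big(\frac{\mu^t}{1+\varepsilon},u\Big)\Big).\end{aligned}$$

Each term in the final sum is at most $f_t(u)$. ∎

## Appendix B: Proof of Theorem 3

We need two lemmas, which show that near-minimizers of (6) have nearby centers.

**Lemma B.1.** *For convex $\psi$, real $a,p$, and $\sigma_0,\sigma_1\ge0$,*
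$$2\bar\psi\big(a,\sqrt{\sigma_0\sigma_1+p^2}\big)\le\bar\psi(a-p,\sigma_0)+\bar\psi(a+p,\sigma_1).$$

*Proof.* On a compact interval, $\psi$ is a uniform limit of affine functions plus nonnegative combinations of translates of $|\cdot|$. It therefore suffices to treat $\psi=|\cdot|$. In this case $\bar\psi(a,\sigma)$ equals $|a|$ for $\sigma\le|a|$, and $(a^2+\sigma^2)/(2\sigma)$ otherwise.

By continuity assume $\sigma_0,\sigma_1>0$. We may also assume $\sigma_0\ge|a-p|$ and $\sigma_1\ge|a+p|$. Raising them to these values preserves the right side and cannot decrease the left side. Rescale so that $\sigma_0=1-q$ and $\sigma_1=1+q$, and put $\rho=\sqrt{1+p^2-q^2}$.

If $\rho\le1$, monotonicity and convexity of $\bar\psi$ prove the claim. Suppose $\rho>1$. Our assumptions give $|p-q|\le1-a$ and $|p+q|\le1+a$. Thus $\rho-1\le\rho^2-1\le1-a^2$, and

$$2\bar\psi(a,\rho)-(1+a^2)=\frac{(\rho-1)(\rho-a^2)}\rho\le2(\rho-1)(1-a^2)\le(p^2-q^2)(1-a^2).$$

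On the other side,

$$\bar\psi(a-p,1-q)+\bar\psi(a+p,1+q)-(1+a^2)=\frac{(p-aq)^2}{1-q^2}\ge(p-aq)^2 .$$

The identity $(p-aq)^2=(p^2-q^2)(1-a^2)+(ap-q)^2$ finishes the proof. ∎

**Lemma B.2.** *If $\Delta=F_t(w',\Sigma')+F_t(w,\Sigma)-2F_t^*\le1$, then for every $x$,*
$$|x^\top(w-w')|\le\tfrac13\sqrt\Delta\,\|x\|_\Sigma .$$

*Proof.* Apart from $-25\ln\det\Sigma$, the function $F_t$ is a sum of terms $\bar\psi(v^\top w,\|v\|_\Sigma)$ with convex $\psi$. This includes the regularizer, for which $\psi(a)=\lambda a^2$ and $v$ ranges over the coordinate vectors. An invertible linear change of variables preserves this form up to an additive constant. We may therefore assume $\Sigma'=I$ and $\Sigma=M^2$ with $M\succ0$.

Put $h=(w-w')/2$. At the center $(w+w')/2$, consider the matrices $C_1=M+hh^\top$ and $C_2=(I+M)^2/4$. They satisfy

$$\|v\|_{C_1}^2\le\|v\|\|Mv\|+(v^\top h)^2,\qquad\|v\|_{C_2}\le\tfrac12(\|v\|+\|Mv\|).$$

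For either matrix, each $\bar\psi$ term is at most the average of its values at the two original points. This follows from Lemma B.1 for $C_1$ and from convexity for $C_2$. Hence

$$F_t^*\le F_t^*+\frac\Delta2-25\ln\frac{\det C_i}{\det M},\qquad\text{so}\qquad\frac{\det C_i}{\det M}\le\exp(\Delta/50)\le1+\frac\Delta{48}.$$

For $C_1$ this says that $h^\top M^{-1}h\le\Delta/48$. For $C_2$, the ratio is the product of $(1+s)^2/(4s)\ge1$ over the eigenvalues $s$ of $M$. Each factor is at most $49/48$, so $s\ge3/4$ and $M\preceq\frac43M^2$. By Cauchy–Schwarz,

$$(2x^\top h)^2\le4\cdot\frac\Delta{48}\cdot x^\top Mx\le\frac\Delta9\|x\|_\Sigma^2 .\qquad∎$$

*Proof of Theorem 3.* Fix $(w,\Sigma)$ and put

$$\Delta=F_t(w_t,\Sigma_t)+F_t(w,\Sigma)-2F_t^*,\qquad a=x_t^\top(w-w_t),\qquad\sigma=\|x_t\|_\Sigma .$$

We claim that

$$\mathbb E(y_t-a-\sigma\zeta)_+^2\ge y_t^2-\Delta.\tag{8}$$

This is immediate if $\Delta\ge1$. Otherwise Lemma B.2 gives $a\le b\sigma$, where $b=\sqrt\Delta/3\le1/3$. Apply the inequality $s_+^2\ge2vs-v^2$, valid for $v\ge0$, with $v=y_t(1-3b\zeta)$. Since $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1/3$, the left side of (8) is at least

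$$2y_t(y_t-a+b\sigma)-y_t^2(1+3b^2)\ge y_t^2-3b^2\ge y_t^2-\Delta .$$

Adding $F_t(w,\Sigma)$ to (8) and minimizing gives $F_{t+1}^*\ge F_t^*+y_t^2-1/(t(t+1))$. Therefore

$$\sum_ty_t^2\le F_{Q+1}^*-F_1^*+1.\tag{9}$$

Next we bound $F_{Q+1}^*$. When $S_t(w_t)>0$, Cauchy–Schwarz gives

$$\sqrt{c_tS_t(u)}\ge\frac{c_t\sum_{P_t}\ell_{ab}(w_t)(1-u^\top z_{ab})}{\sqrt{c_tS_t(w_t)}}=\sqrt{c_tS_t(w_t)}-x_t^\top(u-w_t).$$

Thus $(y_t-x_t^\top(u-w_t))_+^2\le c_tS_t(u)$, and this also holds when $S_t(w_t)=0$. Applying Cauchy–Schwarz to $v^\top x_t$ in (5), for arbitrary $v$, gives $\sum_tx_tx_t^\top\preceq X$. Finally, $\mathbb E(s-\sigma\zeta)_+^2\le s_+^2+\sigma^2/3$, because the derivative of $s_+^2$ is $2$-Lipschitz. Together these give

$$F_{Q+1}(u,\Sigma)\le\sum_tc_tS_t(u)+\lambda\|u\|^2+\tfrac13\operatorname{tr}\big((\lambda I+X)\Sigma\big)-25\ln\det\Sigma .$$

For $A\succ0$, the minimum over $\Sigma$ of $\frac13\operatorname{tr}(A\Sigma)-25\ln\det\Sigma$ is $25\ln\det A$ plus a constant depending only on $n$. Use this with $A=\lambda I+X$ above, and with $A=\lambda I$ to evaluate $F_1^*$. Substituting into (9) proves the theorem. ∎

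## Appendix C: Proof of Theorem 6

*Deterministic learners.* Sorting by score does not use $m$, so Lemma 4.1(b) applies to each query with $m=r_t$. Theorem 3 with $c_t=\kappa_{r_t}$ gives sufficiency. The construction in Theorem 5 with $m=r$ gives necessity.

*Randomized lower bound.* Use one document with feature $1$ and $r$ documents with feature $0$, and let $u=1$. With probability $3/4$ only the first document is relevant, and $S_t(u)=0$. Otherwise exactly the other $r$ are relevant, and $S_t(u)=4r$. The comparator's expected charge is $r\gamma_r$ per query.

Putting the first document on top has expected loss $r\kappa_r/4\le1/4$. Any other list has expected loss at least $\frac34\delta_1\ge1/4$. Hence $\gamma_r\ge\kappa_r/4$.

*Randomized upper bound.* With $m=1$ the shuffle is trivial. Put $g(A)=\delta_{A+1}+\dots+\delta_r$ for $0\le A\le r$. This sequence is convex and decreasing, with $g(r)=0$ and $g(0)=rN_r\kappa_r$. Let $A_b$ count the relevant documents ahead of an irrelevant document $b$. Since $\delta_i$ is nonincreasing, (7) gives

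$$\Lambda_t\le\frac1{N_r}\sum_i\delta_i(p_i-i)=\frac1{N_r}\sum_bg(A_b).\tag{10}$$

Fix $b$ and put $s=\frac1r\sum_a\ell_{ab}(w)^2$, where $a$ ranges over the relevant documents. The triangle estimate in Lemma 4.1 gives $\mathbb E(r-A_b)\le rs/2$. Convexity then gives $\mathbb Eg(A_b)\le g(0)s/2$.

For $r\ge21$ we improve this estimate. Put $\tau=1/\ln r<1/3$ and condition on $U=1-\xi_b$. The relevant documents fall below $b$ independently, with average probability

$$q(U)\le\frac1r\sum_a(\ell_{ab}(w)-U)_+\le\frac s{4U}.$$

Thus $q(U)\ge1-2\tau$ has probability at most $s/(4(1-2\tau))$. For the other values of $U$, Chebyshev's inequality gives $\Pr(A_b<\tau r\mid U)\le q(U)/(\tau^2r)$. Since $\mathbb Eq(U)\le s/2$,

$$\Pr(A_b<\tau r)\le s\Big(\frac1{4(1-2\tau)}+\frac1{2\tau^2r}\Big).$$

Let $j=\lceil\tau r\rceil$. For $A\ge j$, convexity gives $g(A)\le g(j)(r-A)/(r-j)$. Therefore $\mathbb Eg(A_b)\le B_r\,g(0)s$, where

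$$B_r=\frac1{4(1-2\tau)}+\frac1{2\tau^2r}+\frac{g(j)}{g(0)}\cdot\frac r{2(r-j)} .$$

For MAP, $g(j)\le\ln(1/\tau)$ and $g(0)\sim\ln r$. For NDCG, $g(j)\le D(j+1)\to0$ and $g(0)\to1$. In both cases $B_r\to1/4$.

Set $\gamma_r=\kappa_r\min\{1/2,B_r\}$ for $r\ge21$, and $\gamma_r=\kappa_r/2$ otherwise. Summing over $b$ in (10) gives $\bar\Lambda_t\le\gamma_{r_t}S_t(w_t)$. Theorem 3 with $c_t=\gamma_{r_t}$ completes the proof. ∎
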